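# A Short Proof of the Information Threshold Bounds for Active Attacks on Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits active deanonymization in bipartite networks grown by linear or sublinear preferential attachment. The main theorem of Shariatnasab, Shirani and Erkip bounds the expected number of queries and the error probability of the information threshold strategy. Both bounds involve a constant $c'$ that depends only on the mean group size $\mu$ and the ratio $\beta$ of users to groups. A short, self-contained proof is given. It conditions on the group sizes and uses two supermartingales, with no approximation of the fingerprint distribution. In large networks it allows every $c'<e^{-(\mu+1)/\beta}$, which improves on the original constant, and exponential dependence on $\mu/\beta$ is shown to be necessary. Separate arguments sharpen the query bound and cover general scan and query noise.

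## I. Introduction

The groups that a person joins in a social network can reveal who she is. In the attack of Wondracek et al. [1], the attacker first records the publicly visible memberships. It then tests an anonymous visitor's memberships one at a time and compares the answers with its record. The privacy risk depends on how many queries this takes and how often the wrong user is named.

Shirani, Garg and Erkip [2], [3] formalized the problem for graphs with independent edges. Their information threshold strategy (ITS) adapts sequential decoding from communication with feedback [4], [5]. Shariatnasab, Shirani and Erkip [6] extended the analysis to preferential attachment, where the edges are dependent. Their main result, [6, Theorem 1], is derived in four stages: six moment estimates for the group sizes, a large deviation bound on the weight of a fingerprint, a two-sided comparison with a product distribution, and a stopping time and change of measure argument. The later work [7] follows the same route, and we know of no shorter proof.

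Our contributions are as follows.

- We prove [6, Theorem 1] from a single inequality for the group sizes. The entire proof is in Appendices A and B. Its only outside ingredients are Ville's inequality and Chebyshev's sum inequality.
- We account for the dependence between different users. The change of measure in [6, Appendix D] treats the victim's responses as independent of another user's scanned fingerprint. Under linear attachment, however, two users share a given group about twice as often as independence predicts.
- We add three results that the main proof does not use: a query bound with leading coefficient one, the extension to general noise stated in [6, Theorem 3], and limits on how far the theorem can be strengthened.

Several ideas come from earlier work. The independence of the groups given their sizes is already observed in [6]. Hyperbolic cosine potentials are standard in balanced allocation [8], where they are summed over bins rather than multiplied. Comparisons between attachment rules of different strengths appear in [9], [10]. Symmetric polynomial inequalities are used to compare exchangeable and product distributions in [11].

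Section II fixes notation and Section III describes the model. Section IV gives the inequality for the group sizes, Section V states the guarantees for the ITS, and Section VI concludes.

## II. Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $H(\cdot)$ is entropy, and $I(\cdot\,;\cdot)$ is mutual information. We use two classical facts.

- **Ville's inequality** [12]. If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $P(\max_t Z_t\ge a)\le 1/a$ for all $a>0$.
- **Chebyshev's sum inequality** [13]. If $X$ takes finitely many real values, $f$ is nonincreasing and $g$ is nondecreasing, then $\mathbb E(f(X)g(X))\le\mathbb E f(X)\,\mathbb E g(X)$.

## III. Problem Formulation

The model is that of [6]. Fix $\mu\in\mathbb N$ and $\beta>0$. There are $n$ groups and $m=\beta n>\mu$ users. Put
$$\Delta\triangleq\mu n,\qquad p\triangleq\frac{\mu}{m},\qquad \rho\triangleq np=\frac{\mu}{\beta}.$$

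### A. The Ground-truth

**Definition 1 ($\alpha$-Preferential Attachment).** Let $\alpha\in(0,1]$. The graph starts with no edges and grows for $\Delta$ steps. Let $N_{t,j}$ be the number of times group $j$ is selected in the first $t$ steps. Step $t+1$ selects group $j$ with probability proportional to $1+N_{t,j}^{\alpha}$. A uniformly chosen non-member then joins that group, unless the group is full.

Write $N_j\triangleq N_{\Delta,j}$ and $\mathbf N\triangleq(N_j)_{j\in[n]}$. Group $j$ has final size $D_j=\min(N_j,m)$. The selection of groups does not depend on who their members are. Hence, *given $\mathbf N$, the member sets are independent, and the $j$th is uniform among the subsets of $[m]$ of size $D_j$.*

Let $R_{k,j}$ indicate that user $k$ belongs to group $j$. The vector $(R_{k,j})_{j\in[n]}$ is the fingerprint of user $k$.

### B. The Scanned Graph and Query Responses

The attacker knows bits $F_{k,j}$, obtained by passing each $R_{k,j}$ independently through a binary channel $P_{E_s|E_0}$. The victim $M$ is drawn from a known distribution $P_M$, independently of both graphs. A query about group $j$ returns $Y_j=R_{M,j}$. More general noise is treated in Section V-B.

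Let $E_0$ be Bernoulli$(p)$ and let $E_s$ be the corresponding channel output. Define
$$\ell(y,f)\triangleq\frac{P_{E_0|E_s}(y|f)}{P_{E_0}(y)},\qquad i_{\max}\triangleq\max_{y,f}\log\ell(y,f).$$

### C. Attack Strategy

**Definition 2 (Information Threshold Strategy).** Fix $\epsilon>0$. The ITS queries groups $1,2,\dots,n$ in order. After $t$ queries, user $k$ has information value
$$I_t(k)\triangleq\log\big(P_M(k)L_t(k)\big),\qquad L_t(k)\triangleq\prod_{j\le t}\ell(Y_j,F_{k,j}).$$
As soon as exactly one user has $I_t(k)>\log\frac1\epsilon$, the ITS stops and names that user. The *tie-breaking* ITS stops as soon as at least one user exceeds the threshold, and names any such user.

The first rule is the formal definition in [6], and the second is the one used in its proof. Our results hold for both unless stated otherwise.

The strategy in [6] is defined only for $t\in[n]$, so the attack ends without naming anyone if the groups run out. We write $\overline Q_{ITS}$ for the expected number of queries made, and $P_{e,ITS}$ for the probability that a wrong user is named. Thus $P_{e,ITS}\le P(\mathcal B)$, where
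$$\mathcal B\triangleq\Big\{I_t(k)>\log\tfrac1\epsilon\ \text{ for some }k\ne M\text{ and }t\in[n]\Big\}.$$
This is also the event estimated in [6, Appendix D].

**Remark 1.** These conventions are implicit in [6], and the theorem needs them. By Proposition 2(a), it would be false if running out of groups were counted as an error or as infinitely many queries.

## IV. Memory Structure of the Ground-truth

Different groups depend on one another only through $\mathbf N$. The next result compares $\mathbf N$ with independent geometric variables. Let $G$ be geometric on $\{0,1,\dots\}$ with mean $\mu$. Then $\operatorname{Var}G=\mu(\mu+1)$, and $\mathbb Ee^{\xi G}=(1+\mu-\mu e^{\xi})^{-1}$ whenever $e^\xi<1+1/\mu$.

**Proposition 1 (Group Size Fluctuations).** *For $\alpha\in(0,1]$ and $0<\xi<\log(1+1/\mu)$,*
$$\mathbb E\prod_{j=1}^n\cosh\big(\xi(N_j-\mu)\big)\le\Big(\mathbb E\cosh\big(\xi(G-\mu)\big)\Big)^n.\tag{1}$$

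*Proof.* Appendix A. ∎

As $\xi\to0$, Taylor expansion gives
$$\mathbb E\cosh\big(\xi(G-\mu)\big)=1+\tfrac12\mu(\mu+1)\xi^2+O(\xi^4).\tag{2}$$

## V. Guarantees for Deanonymization

Put $\psi\triangleq H(M)+\log\frac1\epsilon+i_{\max}$. A bound with zero mutual information in its denominator is read as $+\infty$. For the query bounds we assume
$$H(M)+\log\tfrac1\epsilon\ge1.\tag{3}$$
This is automatic in the asymptotic regime of [6], where $P_M(k)\le\lambda/m$ for a constant $\lambda$, so that $H(M)\ge\log(m/\lambda)\to\infty$.

### A. Identical Scan Noise and Noiseless Responses

The following is [6, Theorem 1], together with an explicit constant.

**Theorem 1.** *There is $c'>0$, depending only on $\mu$ and $\beta$, such that for all $n$, $\alpha\in(0,1]$, $P_M$, $P_{E_s|E_0}$ and $\epsilon$ as above,*
$$\overline Q_{ITS}\le\frac{H(M)+\log\frac1\epsilon+i_{\max}}{c'\,I(E_0;E_s)},\qquad P_{e,ITS}\le P(\mathcal B)\le\frac{\epsilon}{c'}.$$
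*Moreover, every positive $c'<e^{-(\mu+1)/\beta}$ is admissible once $n\ge n_0(\mu,\beta,c')$.*

*Proof.* Appendix B. ∎

**Remark 2.** In [6], $c'$ comes from Proposition 3, which asserts the existence of a constant depending on $\mu$ and $\beta$. The closing estimates of its proof yield $c_0=\frac12e^{1/\beta}(1-1/\beta)^\mu$. They require $\beta>1$, and the assertion concerns fingerprints longer than $m/\mu$, so this value applies when $1<\beta<\mu$. In that range $\mu\ge2$, and with $x=1/\beta$,
$$c_0\,e^{(\mu+1)/\beta}=\tfrac12e^{2x}\big(e^x(1-x)\big)^\mu\le\tfrac12\big(e^{2x}(1-x)\big)^2\le\frac{e^2}{8}<1.$$
So for large $n$, Theorem 1 holds with $c_0$ and with strictly larger constants.

Appendix B shows that the query bound is at least $n$ whenever $c'\le\beta/\mu$, and this includes $c'=c_0$. An informative query bound needs a better coefficient. The next theorem obtains the coefficient one, which [3] established for independent edges.

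**Theorem 2.** *For $\alpha\in(0,1]$ and $\epsilon\le1$, the tie-breaking ITS satisfies*
$$\overline Q_{ITS}\le\frac{\psi}{I(E_0;E_s)}+\frac{\mu(3\mu+1)}{\beta^2}.$$
*Without tie-breaking, the same bound holds with the additional term $n\epsilon/c'$.*

*Proof.* Appendix C. ∎

### B. General Scan and Query Noise

Now let user $k$ have scan channel $P^{\gamma(k)}_{E_s|E_0}$ and memoryless query channel $P^{\theta(k)}_{Y|E_0}$, where $\gamma(k)\in\Gamma$, $\theta(k)\in\Theta$, and both sets are finite. The attacker knows $\theta(M)$ but not $\gamma(\cdot)$.

Use the joint distribution $P_{E_0}P^\gamma_{E_s|E_0}P^\theta_{Y|E_0}$ to define $I_{\gamma,\theta}(Y;E_s)$ and $\ell_{\gamma,\theta}(y,f)\triangleq P_{Y|E_s}(y|f)/P_Y(y)$, with undefined ratios set to zero. The ITS now uses
$$L_t(k)=\max_{\gamma\in\Gamma}\prod_{j\le t}\ell_{\gamma,\theta(M)}(Y_j,F_{k,j}).$$
The maximum defining $i_{\max}$ now also runs over the scan channels. Let $P_{\Gamma,\Theta}(\gamma,\theta)$ be the fraction of users of type $(\gamma,\theta)$. The following is [6, Theorem 3].

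**Theorem 3.** *There is $c''>0$, depending only on $\mu$ and $\beta$, such that for all $\alpha\in(0,1]$,*
$$\overline Q_{ITS}\le\sum_{\gamma,\theta}P_{\Gamma,\Theta}(\gamma,\theta)\frac{\psi}{c''I_{\gamma,\theta}(Y;E_s)},\qquad P_{e,ITS}\le\frac{|\Gamma|\epsilon}{c''}.$$

*Proof.* Appendix D. ∎

For large $n$, the proof allows any positive $c''<e^{-(14\mu+6)/\beta}$. This value is not optimized, and the numerical comparison in Remark 2 is claimed only for Theorem 1.

### C. Limits of the Guarantees

**Proposition 2 (Limits on Strengthening Theorem 1).** *In the setting of Theorem 1, let $n\to\infty$.*

*(a) Suppose that $\max_kP_M(k)\to0$ and $\epsilon\le1$. With probability at least $e^{-\rho}-o(1)$, no user ever exceeds the threshold.*

*(b) Let $\alpha=1$, let the scan be noiseless, let $m$ be even, and fix an integer $w\ge2$. There are distributions $P_M\le\frac3{2m}$ and parameters $\epsilon_n$ for which*
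$$\liminf_n\frac{P_{e,ITS}}{\epsilon_n}\ge\frac3{16}\,e^{-\rho}\,\frac{(2\rho)^w}{w!}.$$

*Proof.* Appendix E. ∎

For large $\rho$ and $w=\lceil2\rho\rceil$, the last expression has order $e^\rho/\sqrt\rho$. Hence any $c'$ valid for all $\epsilon$ must be exponentially small in $\mu/\beta$.

## VI. Conclusions and Future Work

The ITS bounds under preferential attachment follow from Ville's inequality and one comparison of the group sizes with geometric variables. Two questions remain: the best constant under general noise, and whether a similar comparison holds for unequal initial popularities. The latter setting includes the stochastic block model of [6] and the power-law model of [7], which are not treated here.

## Appendix A: Proof of Proposition 1

Set $a_\pm\triangleq\frac12e^{\mp\xi(\mu+1)}$ and $b_\pm\triangleq(n+\Delta)(1-e^{\mp\xi})$. The condition on $\xi$ gives $b_\pm<n$. For $0\le t\le\Delta$, define
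$$z_\pm(t)\triangleq\frac{n+t}{n+t-b_\pm}>0,\qquad h_t(x)\triangleq\sum_{\pm}a_\pm z_\pm(t)^x,\qquad\Phi_t\triangleq\prod_{j=1}^nh_t(1+N_{t,j}).$$
Since $z_\pm(\Delta)=e^{\pm\xi}$, the left side of (1) is $\mathbb E\Phi_\Delta$. Since
$$h_0(1)=\frac12\sum_\pm\frac{e^{\mp\xi\mu}}{1+\mu-\mu e^{\pm\xi}}=\mathbb E\cosh\big(\xi(G-\mu)\big),$$
the right side is $\Phi_0$. It therefore suffices to show that $\Phi_t$ is a supermartingale.

Condition on the first $t$ steps, and denote the conditional expectation by $\mathbb E_t$. Put $X_j=1+N_{t,j}$ and $s=\sum_jX_j=n+t$. Group $j$ is selected next with probability proportional to $\frac{X_j}{s}\,r(N_{t,j})$, where $r(d)=\frac{1+d^\alpha}{1+d}$.

The function $r$ is nonincreasing on the nonnegative integers. Indeed, $r(0)=r(1)$, and for $d\ge1$ its derivative has the sign of $(\alpha d^{\alpha-1}-1)+(\alpha-1)d^\alpha\le0$. The ratio $h_{t+1}(x+1)/h_{t+1}(x)$ is nondecreasing, because a positive sum of exponentials is log-convex. Chebyshev's sum inequality with weights $X_j/s$ therefore lets us drop $r$:
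$$\mathbb E_t\Phi_{t+1}\le\sum_j\frac{X_j}{s}\,\frac{h_{t+1}(X_j+1)}{h_{t+1}(X_j)}\prod_ih_{t+1}(X_i)=\sum_{\sigma\in\{+,-\}^n}u_\sigma\prod_ia_{\sigma_i}z_{\sigma_i}(t+1)^{X_i},\tag{4}$$
where the equality expands the products and $u_\sigma\triangleq\sum_j\frac{X_j}{s}z_{\sigma_j}(t+1)$.

From the definition of $z_\pm$,
$$\frac{z_\pm(t+1)}{z_\pm(t)}=1+\frac{1-z_\pm(t+1)}{s}\le\exp\Big(\frac{1-z_\pm(t+1)}{s}\Big).$$
Hence $\prod_iz_{\sigma_i}(t+1)^{X_i}\le e^{1-u_\sigma}\prod_iz_{\sigma_i}(t)^{X_i}$. Since $ue^{1-u}\le1$, the right side of (4) is at most $\sum_\sigma\prod_ia_{\sigma_i}z_{\sigma_i}(t)^{X_i}=\Phi_t$. ∎

## Appendix B: Proof of Theorem 1

*Probability of error.* Let $\pi(f)\triangleq P_{E_0|E_s}(1|f)$. Checking $y=0$ and $y=1$ gives
$$\ell(y,f)=1+\frac{(y-p)(\pi(f)-p)}{p(1-p)}.$$
Every mean-zero function of the bit $E_0$ is a multiple of $E_0-p$, so $\mathbb E(\pi(E_s)-p\mid E_0)=\eta\,(E_0-p)$ for some $\eta$. Taking the covariance with $E_0$ and using $\pi(E_s)=\mathbb E(E_0|E_s)$ gives $\eta=\operatorname{Var}\pi(E_s)/\operatorname{Var}E_0\in[0,1]$.

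Condition on $\mathbf N$ and $M$, and fix $k\ne M$ with $P_M(k)>0$. The factors $\ell(Y_j,F_{k,j})$, $j\in[n]$, are then independent. The bits $R_{M,j}$ and $R_{k,j}$ have mean $D_j/m$, and their covariance is nonpositive because $\frac{D_j(D_j-1)}{m(m-1)}\le\frac{D_j^2}{m^2}$. Therefore
$$\mathbb E\big(\ell(Y_j,F_{k,j})\mid\mathbf N,M\big)=1+\eta\,\frac{\mathbb E\big((R_{M,j}-p)(R_{k,j}-p)\mid\mathbf N,M\big)}{p(1-p)}\le1+\frac{(D_j-\mu)^2}{\mu(m-\mu)}\le g_j,$$
where
$$g_j\triangleq\cosh\big(\xi(N_j-\mu)\big),\qquad \xi\triangleq\sqrt{\frac{2}{\mu(m-\mu)}}.$$
The last inequality uses $|D_j-\mu|\le|N_j-\mu|$ and $1+x^2/2\le\cosh x$.

So, conditionally, $L_t(k)/\prod_{j\le t}g_j$ is a nonnegative supermartingale starting at $1$. As every $g_j\ge1$, Ville's inequality gives
$$P\Big(\max_{t\le n}L_t(k)>\frac{1}{\epsilon P_M(k)}\ \Big|\ \mathbf N,M\Big)\le\epsilon P_M(k)\prod_{j=1}^ng_j.$$
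Summing over $k$ and taking expectations yields $P(\mathcal B)\le\epsilon K_n$, where $K_n\triangleq\mathbb E\prod_jg_j$. By (1) and (2), for large $n$ and uniformly in $\alpha$,
$$K_n\le\Big(1+\frac{\mu+1}{m-\mu}+O(m^{-2})\Big)^n\longrightarrow e^{(\mu+1)/\beta}.$$
This proves the error bound for $c'<e^{-(\mu+1)/\beta}$ and $n\ge n_0$. For the finitely many smaller $n$ we have $K_n\le\cosh^n(\xi\Delta)$, so decreasing $c'$ covers them too.

*Number of queries.* Since $\log\ell(1,f)\le i_{\max}$ and $\ell(0,f)\le\frac1{1-p}$, condition (3) gives
$$I(E_0;E_s)=\mathbb E\log\ell(E_0,E_s)\le p\,i_{\max}+(1-p)\log\frac1{1-p}\le p\,(i_{\max}+1)\le p\,\psi.\tag{5}$$
Hence $\overline Q_{ITS}\le n=\rho/p\le\rho\,\psi/I(E_0;E_s)$. Finally, $\rho\le e^{(\mu+1)/\beta}\le1/c'$. ∎

## Appendix C: Proof of Theorem 2

Comparing the coefficients of $\xi^2$ in (1) gives $\mathbb E\sum_j(N_j-\mu)^2\le n\mu(\mu+1)$. Since $\sum_jN_j=\mu n$,
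$$\mathbb E\sum_jN_j^2\le n\mu(2\mu+1).\tag{6}$$

Le Cam's inequality [14] states that a sum of independent Bernoulli$(x_j)$ variables is within total variation distance $\sum_jx_j^2$ of Poisson$(\sum_jx_j)$. It extends to Bernoulli$(\min(x_j,1))$ variables, since the bound is trivial if some $x_j>1$.

Apply it given $\mathbf N$, with $x_j=N_j/m$, and use (6). The weight of a fingerprint is then within distance $n\mu(2\mu+1)/m^2$ of Poisson$(\rho)$. The weight of an i.i.d. Bernoulli$(p)$ vector of length $n$ is within $np^2$ of the same distribution. Both vectors are uniform given their weight, so their total variation distance is at most
$$\delta\triangleq\frac{n\mu(3\mu+1)}{m^2}.$$
Appending the scanned fingerprint, generated by the same channel in both cases, does not increase this distance.

Fix $M=v$. Let $T$ be the first $t\in[n]$ with $I_t(v)>\log\frac1\epsilon$, or $n$ if there is none. It depends only on the true and scanned fingerprints of $v$. Let $\mathbb E^*$ denote expectation when the true fingerprint is i.i.d. Bernoulli$(p)$. Then $\mathbb E(T\mid M=v)\le\mathbb E^*T+n\delta$.

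We finish as in [3]. Wald's identity [15] says that a sum of i.i.d. integrable terms, stopped at a bounded stopping time, has mean equal to the mean term times the mean stopping time. Also $\log L_{T-1}(v)\le\log\frac1{\epsilon P_M(v)}$, which for $T=1$ follows from $\epsilon\le1$. Thus
$$I(E_0;E_s)\,\mathbb E^*T=\mathbb E^*\log L_T(v)\le\log\frac1{\epsilon P_M(v)}+i_{\max}.$$
Averaging over $v$ gives $\mathbb ET\le\psi/I(E_0;E_s)+\mu(3\mu+1)/\beta^2$.

The tie-breaking ITS makes at most $T$ queries. The other rule makes exactly $T$ queries outside $\mathcal B$ and at most $n$ on $\mathcal B$, and $P(\mathcal B)\le\epsilon/c'$. ∎

## Appendix D: Proof of Theorem 3

Fix $M=v$ and $k\ne v$. For $A,B\subseteq[n]$, let $P(A,B)$ be the probability that the groups of $v$ and $k$ are exactly $A$ and $B$. Put $S=A\cap B$, $s=|S|$ and $d=|A\triangle B|\le n-s$. Conditioning on $\mathbf N$ gives
$$P(A,B)\le m^{-|A|-|B|}\,\mathbb E\Big(\prod_{j\in S}N_j^2\prod_{j\in A\triangle B}N_j\Big).$$

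Maclaurin's inequality [13] states that, for a list of nonnegative numbers, the average product over $d$-element subsets is at most the $d$th power of the mean. Given $(N_j)_{j\in S}$, the other counts are exchangeable and sum to at most $\mu n$. So for $s<n$, the conditional mean of the product over $A\triangle B$ is at most $\big(\frac{\mu n}{n-s}\big)^d\le\mu^de^s$. The bound $\mu^de^s$ is trivial for $s=n$. Consequently,
$$P(A,B)\le p^{|A|+|B|}\,\mathbb E\prod_{j\in S}\frac{eN_j^2}{\mu^2}\le p^{|A|}(1-p)^{n-|A|}\,\nu(B),\tag{7}$$
where $\nu(B)\triangleq(1-p)^{-n}p^{|B|}\,\mathbb E\prod_{j\in B}(1+eN_j^2/\mu^2)$.

Fix $B$ and $\gamma$, and draw $A$ from the product distribution appearing in (7). The responses are then i.i.d. with distribution $P_Y$ and independent of $(F_{k,j})_j$. Hence $\prod_{j\le t}\ell_{\gamma,\theta(v)}(Y_j,F_{k,j})$ is a nonnegative supermartingale. By Ville's inequality, it exceeds $1/(\epsilon P_M(k))$ with probability at most $\epsilon P_M(k)$. Using (7) and summing over $B$, $\gamma$ and $k$, we get
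$$P(\mathcal B)\le|\Gamma|\,\epsilon\sum_B\nu(B).$$

Take $\xi^2=12/(\mu m)$. Since $N_j^2\le2\mu^2+2(N_j-\mu)^2$ and $2e<6$,
$$\sum_B\nu(B)=(1-p)^{-n}\,\mathbb E\prod_j\Big(1+p+\frac{epN_j^2}{\mu^2}\Big)\le\Big(\frac{1+7p}{1-p}\Big)^n\mathbb E\prod_j\cosh\big(\xi(N_j-\mu)\big).$$
By (1) and (2), this is at most $e^{(14\mu+6)/\beta}+o(1)$. Small $n$ are handled as in Appendix B.

For the query bound, data processing and (5) give $I_{\gamma,\theta}(Y;E_s)\le p\psi$. Hence $\overline Q_{ITS}\le n\le\rho\psi/I_{\gamma,\theta}(Y;E_s)$ for every $(\gamma,\theta)$. Averaging and using $\rho\le1/c''$ completes the proof. ∎

## Appendix E: Proof of Proposition 2

(a) By the Poisson approximation in Appendix C, the victim belongs to no group with probability $e^{-\rho}+o(1)$. In that case, for all $k$ and $t$,
$$P_M(k)L_t(k)\le(1-p)^{-n}\max_{k'}P_M(k')\to0.$$
So for large $n$, no user exceeds the threshold.

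(b) Give half of the users probability $\frac3{2m}$ and call them heavy. Give the others probability $\frac1{2m}$ and call them light. Take $n$ large enough that $p\le\frac12$, and put
$$\Lambda\triangleq p^{-w}(1-p)^{-(n-w)},\qquad\epsilon_n\triangleq\frac{2m}{3(1-p)\Lambda}\sim\frac{2m}{3}\,p^we^{-\rho}.$$

Suppose that the victim is light, belongs to exactly $w$ groups, and has the same fingerprint as exactly one heavy user. For $t<n$, every $L_t(k)$ is at most $(1-p)\Lambda$, so nobody exceeds the threshold. At $t=n$, that heavy user alone exceeds it, and the ITS errs.

Let $q_r$ be the probability that $r$ given users have a common fingerprint of weight $w$. The victim is light with probability $\frac14$. Every nonnegative integer $X$ satisfies $\mathbb 1(X=1)\ge X-X(X-1)$. Applying this to the number of matching heavy users gives
$$P_{e,ITS}\ge\frac14\Big(\frac m2\,q_2-m^2q_3\Big).\tag{8}$$

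For $\alpha=1$, the counts $\mathbf N$ form the classical Pólya urn. With $(x)_a$ denoting the falling factorial and $a=\sum_ja_j$, its factorial moments are
$$\mathbb E\prod_j(N_j)_{a_j}=\frac{(\Delta)_a\prod_ja_j!}{n(n+1)\cdots(n+a-1)}.$$
Thus $(N_1,\dots,N_w)$ converges, in all moments and in distribution, to independent copies of $G$. In particular, $q_3\le n^wm^{-3w}\,\mathbb E\prod_{j\le w}N_j^3=O(m^{-2w})$. Next,
$$q_2=\binom nw\,\mathbb E\bigg(\prod_{j\le w}\frac{(D_j)_2}{(m)_2}\prod_{j>w}\frac{(m-D_j)_2}{(m)_2}\bigg).$$
By (6), $\sum_j(N_j/m)^2\to0$ in probability, so the second product tends to $e^{-2\rho}$ in probability. Since $\mathbb E\big(G(G-1)\big)=2\mu^2$, Fatou's lemma gives
$$q_2\ge(1-o(1))\,e^{-2\rho}\,\frac{(2\rho p)^w}{w!}.$$
As $w\ge2$, we have $m^2q_3=o(mq_2)$. Dividing (8) by $\epsilon_n$ proves the claim. ∎

## References

[1] G. Wondracek, T. Holz, E. Kirda and C. Kruegel, "A practical attack to de-anonymize social network users," *IEEE Symposium on Security and Privacy*, 2010.

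[2] F. Shirani, S. Garg and E. Erkip, "An information theoretic framework for active de-anonymization in social networks based on group memberships," *Allerton Conference*, 2017. arXiv:1710.04163.

[3] F. Shirani, S. Garg and E. Erkip, "Optimal active social network de-anonymization using information thresholds," *IEEE ISIT*, 2018. arXiv:1801.06498.

[4] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Problems of Information Transmission*, 12(4), 1976.

[5] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Transactions on Information Theory*, 57(8), 2011.

[6] M. Shariatnasab, F. Shirani and E. Erkip, "Fundamental privacy limits in bipartite networks under active attacks," arXiv:2106.04766, 2021; *IEEE Journal on Selected Areas in Communications*, 40(3):940–954, 2022. All numbering and comments above refer to the arXiv version.

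[7] M. Shariatnasab, F. Shirani and Z. Anwar, "Privacy limits in power-law bipartite networks under active fingerprinting attacks," arXiv:2202.05895, 2022.

[8] Y. Peres, K. Talwar and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures & Algorithms*, 47(4), 2015.

[9] P. Galashin, "Existence of a persistent hub in the convex preferential attachment model," arXiv:1310.7513, 2013.

[10] B. Jiang, D. R. Figueiredo, B. Ribeiro and D. Towsley, "On the duration and intensity of competitions in nonlinear Pólya urn processes with fitness," arXiv:1604.02097, 2016.

[11] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[12] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

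[14] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific Journal of Mathematics*, 10, 1960.

[15] A. Wald, "On cumulative sums of random variables," *Annals of Mathematical Statistics*, 15(3), 1944.
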